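# Fifth-order chaos in temperature in the Sherrington-Kirkpatrick model near the critical point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the free-energy cost of imposing an overlap $q$ on two zero-field Sherrington-Kirkpatrick systems at temperatures $1-\tau_1$ and $1-\tau_2$, when $0<\tau_1<\tau_2$ and $q$ tend to zero with fixed ratios. We prove that the cost is of fifth order for $\tau_1<q<\sqrt{\tau_1\tau_2}$, of order $9/2$ at $q=\sqrt{\tau_1\tau_2}$, and of third order only above this value. The ninth-order law of Rizzo and Crisanti therefore cannot be extended beyond $\tau_1$, and the third-order behaviour they expected there fails on a whole interval. For any fixed number of copies whose matrix of reduced temperatures and overlaps is uniformly positive definite, we identify the fifth-order term as a least action. It vanishes exactly when all the copies fit on one tree.

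## I. Introduction

This paper is concerned with the size of the chaos effect in the Sherrington-Kirkpatrick (SK) model. Sample two configurations with the same disorder at temperatures $T_1=1-\tau_1$ and $T_2=1-\tau_2$, where $0<\tau_1<\tau_2$. In a typical sample of size $N$, the probability that their overlap is close to $q$ behaves as $\exp[-N\Delta F]$. The cost $\Delta F$ is even in $q$, and we take $q\ge0$.

Franz, Parisi and Virasoro studied this cost at equal temperatures and found that it grows cubically beyond the self-overlap $q_{EA}$ [1]. They also considered three copies constrained to violate ultrametricity [2]. The two-temperature problem was taken up in [3]. Rizzo [4] found solutions with no cost through fifth order, and Rizzo and Crisanti [5] then obtained the estimate
$$\Delta F\simeq\tfrac{12}{35}\,q^7(\tau_1-\tau_2)^2 .$$
They expected this regime to end at a value $q_{\max}$ close to $q_{EA}(T_1)\simeq\tau_1$, and suggested that the cost is of third order beyond it. All these works use the replica method.

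On the rigorous side, Panchenko proved a variational formula for constrained copies [6], as well as chaos in generic mixed models [7]. Aronow and Lopatto recently proved that, in the SK model itself, the overlap between distinct temperatures tends to zero [8]. These results do not give the order of $\Delta F$.

We determine that order beyond $\tau_1$. When $\tau_1,\tau_2,q\to0$ with fixed ratios, we prove
$$
\Delta F\sim
\begin{cases}
J(\tau_1,\tau_2,q), & \tau_1<q<\sqrt{\tau_1\tau_2},\\[4pt]
\dfrac23\left[\dfrac{\tau_1\tau_2(\tau_1-\tau_2)^2}{3(\tau_1+\tau_2)}\right]^{3/2}, & q=\sqrt{\tau_1\tau_2},\\[10pt]
\dfrac16\left[\sqrt{q^2+\tfrac14(\tau_1-\tau_2)^2}-\tfrac12(\tau_1+\tau_2)\right]^3, & q>\sqrt{\tau_1\tau_2}.
\end{cases}\tag{1}
$$
Here $\sim$ means that the ratio tends to one. The function $J$, defined in Section V, is homogeneous of degree five, and in the first range
$$
\frac{q^2(q-\tau_1)^3}{343}\le J\le\frac{q^2\tau_1\tau_2(\tau_1^2+\tau_2^2-2q^2)^2}{10(\tau_1+\tau_2)(\tau_1\tau_2-q^2)} .\tag{2}
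$$
For $q\le\tau_1$ we prove that $\Delta F$ is smaller than fifth order. We neither use nor prove the ninth-order formula. We know of no earlier derivation, rigorous or not, of the first two lines of (1).

The method applies to any number of copies. It does not require solving the saddle-point equations: we extract the gradient of $\Delta F$ from them and integrate it.

## II. The variational equations

Let $H(\sigma)=(2N)^{-1/2}\sum_{i,j}g_{ij}\sigma_i\sigma_j$ on $\{\pm1\}^N$, with independent standard Gaussians $g_{ij}$. Fix a number $k$ of copies, with inverse temperatures $\beta_a$ and overlaps $q_{ab}$, where $q_{aa}=1$. Put
$$S_{ab}=\sqrt{\beta_a\beta_b}\,q_{ab},\qquad\Theta=S-I,\qquad\theta_a=\Theta_{aa}=\beta_a-1,\qquad\varepsilon=|\Theta| .$$
We write $\langle A,B\rangle=\operatorname{tr}AB$ for symmetric matrices, $|A|$ for the associated norm, and $A\circ B$ for the entrywise product. Throughout, $\varepsilon$ is small and constants may depend on $k$.

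Define
$$
\mathcal F(S)=\lim_{\eta\downarrow0}\lim_{N\to\infty}\frac1N\,\mathbb E\ln\Big[2^{-kN}\sum_{\max_{a,b}|\sigma^a\cdot\sigma^b/N-q_{ab}|<\eta}e^{\sum_a\beta_aH(\sigma^a)}\Big].
$$
Upper and lower limits in $N$ give the same result [6]. With $\mathcal F_1$ denoting the case $k=1$, the cost is
$$\Delta F(\Theta)=\sum_a\mathcal F_1(\beta_a)-\mathcal F(S).$$

### A. The functional

A *curve* is a Lipschitz map $Q$ from an interval $[0,\bar t]$ to the symmetric $k\times k$ matrices, with $Q(0)=0$ and $\dot Q\succeq0$. The variational parameters are a curve, a probability measure $\mu$ on $[0,\bar t]$, and a symmetric matrix $\lambda$ with zero diagonal.

Put $x(t)=\mu[0,t]$, and let $s$ be uniform on $\prod_a\{\pm\sqrt{\beta_a}\}$. Solve
$$
\partial_t\Phi+\tfrac12\big\langle\dot Q,\nabla^2\Phi+x\,\nabla\Phi\nabla\Phi^{\mathsf T}\big\rangle=0,\qquad
\Phi(\bar t,y)=\ln\mathbb E_s\,e^{\,s\cdot y+\frac12s^{\mathsf T}(\lambda-Q(\bar t))s},\tag{3}
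$$
and set
$$\mathcal P=\Phi(0,0)-\tfrac12\langle\lambda,S\rangle+\tfrac14|S|^2+\tfrac14\int|Q|^2d\mu .$$

Panchenko's theorem [6, Theorem 2 and Lemma 2] states that
$$\mathcal F(S)=\inf\{\mathcal P:\ Q(\bar t)\preceq S\}.$$
Moreover, $\mathcal P$ depends on $(Q,\mu)$ only through the monotone path $\pi=Q(x^{-1}(\cdot))$ on $[0,1]$, and it is $L^1$-continuous on bounded sets of such paths [6].

We use the standard regularity of (3); see [9–11]. The solution is even and convex in $y$. For bounded $\lambda$ and $Q(\bar t)$, its $y$-derivatives of each positive order are uniformly bounded. They are also Lipschitz functions of $\lambda$ and of $x\in L^1(d\operatorname{tr}Q)$. These bounds need no ellipticity: the first two derivatives are bounded directly, while higher derivatives and differences of solutions obey linear equations with bounded coefficients.

Let $Z$ be the continuous centred Gaussian martingale with covariance $Q(t)$, and let
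$$dY=x\dot Q\,\nabla\Phi(t,Y)\,dt+dZ,\qquad Y_0=0 .$$
Put $M=\nabla\Phi(t,Y_t)$, $U=\nabla^2\Phi(t,Y_t)$, $P=\mathbb E MM^{\mathsf T}$ and $\chi=\mathbb EU$. Itô's formula gives $dM=U\,dZ$ and
$$\dot P=\mathbb E[U\dot QU],\qquad\dot\chi=-x\dot P.\tag{4}$$
Since $M_0=0$, the map $P$ is itself a curve.

Linearize (3) in a direction $(\lambda',Q',x')$ and integrate along $Y$. The variation of $\Phi(0,0)$ is
$$\tfrac12\langle\lambda'-Q'(\bar t),(\chi+P)(\bar t)\rangle+\tfrac12\int\langle\chi+xP,dQ'\rangle+\tfrac12\int x'\langle P,dQ\rangle .$$
By (4), $d(\chi+xP)=P\,d\mu$. An integration by parts therefore gives
$$
\mathcal P'=\tfrac12\langle\lambda',(\chi+P)(\bar t)-S\rangle+\tfrac12\int\langle Q-P,Q'\rangle\,d\mu+\tfrac12\int x'\langle P-Q,dQ\rangle .\tag{5}
$$

### B. Minimizers

**Lemma 1.** *For small $\varepsilon$, $\mathcal F(S)$ is the minimum of $\mathcal P$ with no restriction on $Q(\bar t)$. There is a minimizer with $|\lambda|\le C$, $(\chi+P)(\bar t)=S$, and $P=Q$ on $\operatorname{supp}\mu$.*

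*Proof.* First restrict to $Q(\bar t)\preceq RI$, with $R\ge2$. For $\lambda\neq0$ the function $s^{\mathsf T}\lambda s$ has mean zero and is not identically zero. Hence $\max_ss^{\mathsf T}\lambda s\ge c|\lambda|$. Since $\Phi(0,0)\ge\inf_y\Phi(\bar t,y)$, we get
$$\mathcal P\ge\tfrac12(c-\varepsilon)|\lambda|-C_R .$$
Helly's theorem now provides a minimizer.

Varying $\lambda$ gives $(\chi+P)(\bar t)=S$ off the diagonal. On the diagonal this holds because $s_a^2=\beta_a$. Thus $P\preceq S$, so the variation $Q'=P-Q$ is allowed. By (5), $\int|P-Q|^2d\mu=0$.

It follows that $\pi\preceq S$, and the minimum equals $\mathcal F(S)$ for every $R$. Taking $R=2$ bounds $\lambda$. ∎

The relation $P=Q$ is the critical-point equation for vector spin glasses; compare [12].

Fix such a minimizer. Parametrize it by $t=\operatorname{tr}Q$, stop it at $t_*=\max\operatorname{supp}\mu$, and take $Q$ affine on each gap of the support. None of these choices changes $\pi$. A star denotes the value at $t_*$. Let $\delta$ be the off-diagonal part of $\lambda-Q_*$. Up to normalization, this is the parameter $\delta$ of [5].

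Let $D=\operatorname{diag}(\sqrt{\beta_a})$. If we change $S$ to $\tilde S$ while keeping $D\lambda D$ and $DQD$ fixed, then $\Phi(0,0)$ does not change. Consequently, for $\tilde S$ near $I$,
$$
\mathcal F(\tilde S)\le\Phi(0,0)-\tfrac12\langle D\lambda D,\tilde q\rangle+\tfrac14|\tilde S|^2+\tfrac14\sum_{a,b}\frac{\beta_a\beta_b}{\tilde\beta_a\tilde\beta_b}\int Q_{ab}^2\,d\mu,\tag{6}
$$
with equality at $\tilde S=S$. In particular $\mathcal F$ is Lipschitz near $I$. Along any Lipschitz path its derivative is almost everywhere $\langle G,\dot S\rangle$, where $G$ is the gradient of the right side of (6) at $S$. Varying first $\tilde q_{ab}$ and then $\tilde\beta_a$, we find
$$
2G_{ab}=(\chi_*-\delta)_{ab}\quad(a\ne b),\qquad 2(SG)_{aa}=(S^2)_{aa}-\int(Q^2)_{aa}\,d\mu .\tag{7}
$$

**Lemma 2.** *We have $\Delta F(0)=0$. As $\varepsilon\to0$, both $t_*$ and $\delta$ tend to zero.*

*Proof.* For $\gamma<1$ we have $\mathcal F_1(\gamma)=\gamma^2/4$, and the overlap of two replicas tends to zero [13]. Together with Gaussian concentration and continuity, this gives $\mathcal F(\gamma I)=k\gamma^2/4$ for $\gamma\le1$. In particular $\Delta F(0)=0$.

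By convexity, $\mathcal F(\gamma I)\ge\mathcal F(I)+k(\gamma-1)/2$ for $\gamma>1$. Take $\tilde S=\gamma S$ in (6) and let $S\to I$. We obtain
$$(1-\gamma^{-2})\limsup\int|Q|^2d\mu\le k(\gamma-1)^2 .$$
Letting $\gamma\downarrow1$ shows that $\int_0^{t_*}(1-x)\,dt=\int t\,d\mu\to0$. We may therefore compute $P$ and $\chi$ with $x\equiv1$, at the price of errors $o(1)$.

For $x\equiv1$,
$$\Phi(t,y)=\ln\mathbb E_s\,e^{\,s\cdot y+\frac12s^{\mathsf T}(\lambda-Q(t))s},$$
and $\chi+P$ is constant. Hence $\nabla^2\Phi(0,0)\to I$. Any limit point of $\lambda$ is thus a critical point of $\ln\mathbb E_se^{s^{\mathsf T}\lambda s/2}$. This function is strictly convex on matrices with zero diagonal, so $\lambda\to0$.

For $\lambda=0$ and $x\equiv1$, the variable $Y_*$ has the law of $Q_*s+Z_*$, and $M_*=\mathbb E[s\mid Y_*]$. Revealing the spins $s_b$ with $b\ne a$ can only increase the second moment of the conditional mean of $s_a$. With $r=(Q_*)_{aa}$ and $\zeta$ a standard Gaussian, we get
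$$r\le\mathbb E\tanh^2(r+\sqrt r\,\zeta)+o(1)=\int_0^r\mathbb E\cosh^{-4}(u+\sqrt u\,\zeta)\,du+o(1).$$
This forces $r\to0$ for each $a$. ∎

### C. Continuous replica symmetry breaking

The next argument excludes gaps through the sign of a third derivative. For one copy, the absence of gaps is due to Zhou [14] near the critical temperature and to Lopatto [15] in general. Derivative identities of this kind appear in [9,15].

**Lemma 3.** *For small $\varepsilon$, $\operatorname{supp}\mu=[0,t_*]$ and $\chi_*\preceq I$.*

*Proof.* Varying $\mu$ in (5) shows that $\Xi(t)=\int_t^{\bar t}\langle P-Q,dQ\rangle$ attains its minimum at every point of the support.

On a gap $(t_1,t_2)$, both $x$ and $A=\dot Q$ are constant. Put $\psi=-\Xi'=\langle P-Q,A\rangle$. This function vanishes at both ends. At an end belonging to the support, the one-sided derivative satisfies $\psi'\le0$.

Let subscripts denote the derivatives $A^{1/2}\nabla$, and write $\Phi''=(\Phi_{ij})$. Repeated use of Itô's formula gives
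$$
\begin{aligned}
\psi'&=\mathbb E\sum\Phi_{ij}^2-|A|^2,\\
\psi''&=\mathbb E\Big[\sum\Phi_{ijl}^2-2x\operatorname{tr}(\Phi'')^3\Big],\\
\psi'''&=\mathbb E\Big[\sum\Phi_{ijlm}^2-12x\sum\Phi_{ij}\Phi_{ilm}\Phi_{jlm}+6x^2\operatorname{tr}(\Phi'')^4\Big].
\end{aligned}
$$
By Lemma 2, $Y_t\to0$ and the derivatives of $\Phi$ approach those of $\sum_a\ln\cosh y_a$. The middle term of $\psi'''$ is therefore $o(1)$. The first is $4\sum_{a,b}A_{ab}^4+o(1)\ge4k^{-3}+o(1)$, because $\operatorname{tr}A=1$. So $\psi'$ is strictly convex.

If $t_1$ is not in the support, then $t_1=0$, $x=0$ and $\psi''\ge0$, so again $\psi'(t_1)\le\psi'(t_2)\le0$. In every case $\psi'<0$ inside the gap. This contradicts $\psi(t_1)=\psi(t_2)$.

Finally, prolong the curve beyond $t_*$ with $\dot Q=vv^{\mathsf T}$, where $|v|=1$. This does not change $\mathcal P$. The condition $\psi'(t_*+)\le0$ reads $\mathbb E(v^{\mathsf T}U_*v)^2\le1$, whence $v^{\mathsf T}\chi_*v\le1$. ∎

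We now have $P=Q$ on all of $[0,t_*]$. Put $L=I-\chi$ and $V=U-\chi$. The saddle-point equations become
$$\dot L=x\dot Q,\qquad L_*=Q_*-\Theta\succeq0,\tag{8}$$
$$L\dot Q+\dot QL=L\dot QL+\mathbb E[V\dot QV].\tag{9}$$

## III. Perturbative expansion

From here on all temperatures are below the critical one, so that $\theta_a>0$. We first establish the orders of magnitude.

**Lemma 4.** *We have*
$$t_*=O(\varepsilon),\qquad\int_0^{t_*}x\,dt=O(\varepsilon^2),\qquad L(t)=L_*+O(\varepsilon^2),$$
*and*
$$L_*Q_*+Q_*L_*=O(\varepsilon^3).\tag{10}$$

*Proof.* Since $\Phi$ is even, $\nabla^2\Phi(t,y)=\nabla^2\Phi(t,0)+O(|y|^2)$. Thus $V=O(t_*)$ in $L^2$. By (8), $L=O(t_*+\varepsilon)$. The right side of (9) is therefore $O((t_*+\varepsilon)^2)$.

On the other hand, $x\le1$ and $\langle Q,\dot Q\rangle\ge0$ give
$$\int\langle L,dQ\rangle=\langle L_*,Q_*\rangle-\int x\langle Q,dQ\rangle\ge\tfrac12|Q_*|^2-\langle\Theta,Q_*\rangle\ge\frac{t_*^2}{2k}-\varepsilon t_* .$$
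Taking the trace of (9), we get $t_*/2k\le\varepsilon+C(t_*+\varepsilon)^2$. Since $t_*\to0$, it follows that $t_*=O(\varepsilon)$. Hence
$$L\dot Q+\dot QL=O(\varepsilon^2).\tag{11}$$

Put $X=\int x\,dt=\operatorname{tr}(L_*-L(0))$ and $f(l)=l|l|$. By (8) and (11),
$$\frac d{dt}\operatorname{tr}f(L)=x\,\langle\operatorname{sgn}L,\;L\dot Q+\dot QL\rangle\le C\varepsilon^2x .$$
The ordered eigenvalues of $L$ increase by amounts $d_j\ge0$ with sum $X$, and $f(l+d)-f(l)\ge d^2/2$. Therefore $X^2/2k\le C\varepsilon^2X$, that is, $X=O(\varepsilon^2)$.

The estimate on $L(t)$ follows from (8). Integrating (11) then gives (10). ∎

For symmetric matrices $Q$ and $L$, define
$$W(Q)_{ab}=Q_{aa}^2+Q_{bb}^2-2Q_{ab}^2,\qquad\mathcal H(Q,L)=L^2-2\,Q\circ Q\circ L+\operatorname{diag}(Q_{aa}^4).$$
With $K=L-\operatorname{diag}(Q_{aa}^2)$, expansion of the square gives
$$\mathcal H(Q,L)=K^2+W(Q)\circ K.\tag{12}$$

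Let $G_1(\beta)$ be the value of $G$ for one copy, and put $\Gamma=\operatorname{diag}(G_1(\beta_a))-G$. Along any Lipschitz path, $d\Delta F=\langle\Gamma,d\Theta\rangle$. In particular,
$$\Delta F(\Theta)=\int_0^1\langle u\Theta,\Gamma(u\Theta)\rangle\,\frac{du}u .\tag{13}$$
Set $\rho=|L_*|+\varepsilon^2$, so that $\varepsilon^2\le\rho\le C\varepsilon$.

**Proposition 5.** *For almost every $t$,*
$$(L\dot Q+\dot QL)_{ab}=2(1-2\theta_a-2\theta_b)\,Q_{ab}^2\dot Q_{ab}+O(\rho^2).\tag{14}$$
*Moreover,*
$$\Gamma=-\tfrac12\mathcal H(\Theta,L_*)+O(\varepsilon\rho^2).\tag{15}$$

*Proof.* Since $|M|\le C|Y|$, Lemma 4 gives $Y-Z=O(\varepsilon^{5/2})$ in every $L^n$.

*Step 1: off-diagonal entries of $\Gamma$.* At time $t_*$, the matrix $\nabla^2\Phi$ is the covariance of $k$ spins with fields $y$ and couplings $\delta$. For $\delta=0$ it is diagonal, with entries $v_a=\beta_a\cosh^{-2}(\sqrt{\beta_a}\,y_a)$. Expanding in $\delta$ and using evenness in $y$, we get, for $a\ne b$,
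$$U_{aa}=v_a+O(|\delta||y|^2),$$
$$U_{ab}=\delta_{ab}v_av_b+(\delta^2)_{ab}+O\big(|\delta|^2(|y|^2+\varepsilon+|\delta|)\big).$$
Since $\mathbb EU_{ab}=-(L_*)_{ab}$ and $\delta\to0$, this shows that $\delta=O(\rho)$.

It follows that $\mathbb Ev_a=1-(L_*)_{aa}+O(\varepsilon\rho)$. Also
$$\operatorname{Cov}(v_a,v_b)=\operatorname{Cov}(Z_a^2,Z_b^2)+O(\varepsilon^3)=2\Theta_{ab}^2+O(\varepsilon\rho).$$
By (7),
$$2G_{ab}=\delta_{ab}\big(2\Theta_{ab}^2-(L_*)_{aa}-(L_*)_{bb}\big)+(\delta^2)_{ab}+O(\varepsilon\rho^2).$$
In particular $G_{ab}=O(\rho^2)$, so $\delta_{ab}=-(L_*)_{ab}+O(\rho^2)$. Substituting this back gives
$$2G_{ab}=(L_*^2)_{ab}-2\Theta_{ab}^2(L_*)_{ab}+O(\varepsilon\rho^2),$$
which is (15) off the diagonal.

*Step 2: equation (14).* Let $\phi$ solve (3) on the same curve, with $x=0$ and $\delta=0$. The difference $\Phi-\phi$ is even, and its $y$-derivatives are $O(\rho)$. Hence, in $L^2$,
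$$V=\nabla^2\phi(t,Z_t)-\mathbb E\nabla^2\phi(t,Z_t)+O(\varepsilon\rho).$$
The matrix $\nabla^2\phi$ is diagonal. With $r=(Q_*)_{aa}-Q_{aa}=\theta_a-Q_{aa}+O(\rho)$, its $a$-th entry is
$$\beta_a\mathbb E\cosh^{-2}\!\big(\sqrt{\beta_a}(z+\sqrt r\,\zeta)\big)=\text{const}-(1+2\theta_a-4r)z^2+\tfrac23z^4+O(\varepsilon^2z^2+\varepsilon z^4+z^6).$$
Introduce the Hermite polynomials $h_2=Z_a^2-Q_{aa}$ and $h_4=Z_a^4-6Q_{aa}Z_a^2+3Q_{aa}^2$. Then
$$V_{aa}=-(1-2\theta_a)h_2+\tfrac23h_4+O(\varepsilon\rho),\qquad V_{ab}=O(\varepsilon\rho)\quad(a\neq b).$$
By orthogonality of Hermite polynomials of different degrees,
$$\mathbb E[V\dot QV]_{ab}=2(1-2\theta_a-2\theta_b)Q_{ab}^2\dot Q_{ab}+O(\varepsilon^2\rho).$$
Since $L\dot QL=O(\rho^2)$, equation (9) gives (14).

*Step 3: diagonal entries of $\Gamma$.* Two integrations by parts and (8) give
$$\int(Q^2)_{aa}d\mu=(Q_*^2)_{aa}-2\int(Q\,dL)_{aa}=(\Theta^2-L_*^2)_{aa}+2\int(L\,dQ)_{aa}.$$
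By (14), the last term equals
$$\tfrac23(1-4\theta_a)\theta_a^3+2\theta_a^2(L_*)_{aa}+O(\varepsilon\rho^2).$$
Step 1 gives $(SG)_{aa}=\beta_aG_{aa}+O(\varepsilon\rho^2)$. So (7) becomes
$$2\beta_aG_{aa}=1+2\theta_a-\tfrac23(1-4\theta_a)\theta_a^3+(L_*^2)_{aa}-2\theta_a^2(L_*)_{aa}+O(\varepsilon\rho^2).\tag{16}$$

For one copy, (10) and $Q_*\ge\theta$ give $\rho=O(\theta^2)$. Then (14) gives $L_*=\theta^2+O(\theta^3)$, and
$$2\beta G_1=1+2\theta-\tfrac23(1-4\theta)\theta^3-\theta^4+O(\theta^5).\tag{17}$$
Subtracting (16) from (17) completes the proof of (15). ∎

As a check, (17) gives the energy $-G_1=-\frac12-\frac\tau2+\frac{\tau^3}3-\frac{\tau^4}6+O(\tau^5)$, in agreement with the known series [16].

## IV. The indefinite case

Write $\Theta_-=(\sqrt{\Theta^2}-\Theta)/2$ for the negative part of $\Theta$.

**Theorem 1.** *If all $\theta_a>0$, then as $\varepsilon\to0$,*
$$\Delta F=\tfrac16\operatorname{tr}\Theta_-^3+O(\varepsilon^{7/2}).$$

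*Proof.* By (8) and (10), $(Q_*+L_*)^2=\Theta^2+O(\varepsilon^3)$. For positive semidefinite matrices, $\|\sqrt A-\sqrt B\|\le\|A-B\|^{1/2}$ in operator norm. Hence $Q_*+L_*=\sqrt{\Theta^2}+O(\varepsilon^{3/2})$, that is,
$$L_*=\Theta_-+O(\varepsilon^{3/2}).\tag{18}$$
Now (15) gives $\langle\Theta,\Gamma\rangle=\frac12\operatorname{tr}\Theta_-^3+O(\varepsilon^{7/2})$. Apply (13). ∎

A third-order cost therefore requires a negative eigenvalue of $\Theta$. For two copies at the same temperature this means $q>\tau$, and we recover the cubic behaviour of [1].

## V. The positive definite case

For $A\succeq0$, define
$$\Lambda(Q,A)=\sup_{K=K^{\mathsf T}}\Big\{-\tfrac12\big\langle K^2+W(Q)\circ K,\,A\big\rangle\Big\}\in[0,\infty].\tag{19}$$
If $A$ has eigenvalues $\alpha_i>0$ and orthonormal eigenvectors $w_i$, this is
$$\Lambda(Q,A)=\frac14\sum_{i,j}\frac{\big[w_i^{\mathsf T}(W(Q)\circ A)\,w_j\big]^2}{\alpha_i+\alpha_j}.$$
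The least action is
$$J(\Theta)=\inf\Big\{\int\Lambda(Q,\dot Q)\,dt:\ Q\text{ is a curve from }0\text{ to }\Theta\Big\}.\tag{20}$$
The action does not depend on the parametrization, and $J$ is homogeneous of degree five. For $\Theta\succ0$, the straight line shows that $J$ is finite. The form of (20) was suggested by the martingale descriptions of the free energy in [17,18], although we use no result of those papers.

Call $\Theta$ *tree-like* if, for all $a,b,c$, not necessarily distinct,
$$|\Theta_{ac}|\ge\min(|\Theta_{ab}|,|\Theta_{bc}|)\qquad\text{and}\qquad\Theta_{ab}\Theta_{bc}\Theta_{ca}\ge0 .$$
Up to spin reversals, this says that the copies lie on one rooted tree. Copy $a$ sits at depth $\theta_a$, and copies $a$ and $b$ separate at depth $|\Theta_{ab}|$.

**Theorem 2.** *Fix $c>0$. As $\varepsilon\to0$, uniformly in the cone $\Theta\succeq c\varepsilon I$,*
$$\Delta F(\Theta)=J(\Theta)+o(\varepsilon^5).$$
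*On positive definite matrices, $J$ is continuous, and it vanishes exactly at the tree-like ones.*

In this section constants may depend on $c$. Since $Q_*\succeq\Theta\succeq c\varepsilon I$ and $L_*\succeq0$, the trace of (10) gives $\rho=O(\varepsilon^2)$. By (15) and (13),
$$\Gamma=O(\varepsilon^4),\qquad\Delta F=O(\varepsilon^5).\tag{21}$$

### A. Lower bound

Along the minimizer, put $K(t)=L(t)-\operatorname{diag}(Q_{aa}(t)^2)$. Equation (14) gives
$$\mathcal E:=L\dot Q+\dot QL-2\,Q\circ Q\circ\dot Q=K\dot Q+\dot QK+W(Q)\circ\dot Q=O(\varepsilon^3).\tag{22}$$
Since $\dot L=x\dot Q$,
$$\frac d{dt}\langle Q,\mathcal H(Q,L)\rangle=\langle L^2,\dot Q\rangle-6\langle Q\circ Q\circ L,\dot Q\rangle+5\sum_aQ_{aa}^4\dot Q_{aa}+x\langle Q,\mathcal E\rangle .$$
Pairing (22) with $L$, and then with $\operatorname{diag}(Q_{aa}^2)$, gives
$$\langle Q\circ Q\circ L,\dot Q\rangle=\langle L^2,\dot Q\rangle+O(\varepsilon^5),$$
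$$\langle K^2,\dot Q\rangle=\langle L^2,\dot Q\rangle-\sum_aQ_{aa}^4\dot Q_{aa}+O(\varepsilon^5).$$
The derivative above is therefore $-5\langle K^2,\dot Q\rangle+O(\varepsilon^5+x\varepsilon^4)$. Integrate it, and use Lemma 4, equation (15) and $Q_*=\Theta+O(\varepsilon^2)$. The result is
$$\langle\Theta,\Gamma\rangle=\frac52\int_0^{t_*}\langle K^2,\dot Q\rangle\,dt+O(\varepsilon^6).\tag{23}$$

We next turn $Q$ into a competitor for (20). Set
$$\tilde Q(t)=(1-C_1\varepsilon)Q(t)+tA,\qquad A=(C_1\varepsilon Q_*-L_*)/t_* .$$
Then $\tilde Q(t_*)=\Theta$. For a large constant $C_1$ we have $\varepsilon I\preceq A\preceq C\varepsilon I$. By (22),
$$W(\tilde Q)\circ\dot{\tilde Q}=-(1-C_1\varepsilon)(K\dot Q+\dot QK)+O(\varepsilon^3).$$
For any test matrix $K'$, the expression in (19) at $(\tilde Q,\dot{\tilde Q})$ is thus at most
$$\tfrac12(1-C_1\varepsilon)\big\langle K^2-(K'-K)^2,\dot Q\big\rangle-\tfrac\varepsilon2|K'|^2+C\varepsilon^3|K'|\le\tfrac12\langle K^2,\dot Q\rangle+C\varepsilon^5 .$$
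Integrating and using (23), we obtain $\langle\Theta,\Gamma\rangle\ge5J(\Theta)-C\varepsilon^6$. Equation (13) and homogeneity give
$$\Delta F(\Theta)\ge J(\Theta)-C\varepsilon^6 .$$

### B. Upper bound

Write $\Theta=\varepsilon\Theta_0$, with $\Theta_0\succ0$ fixed. Let $Q$ now be any curve on $[0,1]$ from $0$ to $\Theta_0$. For small $\eta>0$, put
$$Q_\eta(t)=(1-2\eta)Q(t)+\eta(1+t)\Theta_0 .$$
This path runs from $\eta\Theta_0$ to $\Theta_0$ through positive definite matrices. For each $K$, the expression in (19) at $(Q_\eta,\dot Q_\eta)$ is at most
$$(1-2\eta)\Lambda(Q,\dot Q)+C\eta|K|-c'\eta|K|^2,$$
with $c'>0$. Hence $\Lambda(Q_\eta,\dot Q_\eta)\le\Lambda(Q,\dot Q)+C\eta$, where $C$ depends on $Q$ but not on $\eta$.

By (15), (12) and the definition (19),
$$\frac d{dt}\Delta F(\varepsilon Q_\eta(t))\le\varepsilon^5\Lambda(Q_\eta,\dot Q_\eta)+C_\eta\varepsilon^6 .$$
By (21), the initial value $\Delta F(\varepsilon\eta\Theta_0)$ is at most $C\eta^5\varepsilon^5$. Integrate, let $\varepsilon\to0$, and then let $\eta\to0$. Optimizing over $Q$ gives
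$$\limsup_{\varepsilon\to0}\varepsilon^{-5}\Delta F(\varepsilon\Theta_0)\le J(\Theta_0).$$

By (21), the functions $\varepsilon^{-5}\Delta F(\varepsilon\,\cdot)$ are locally Lipschitz on the positive definite cone, uniformly in $\varepsilon$. Their convergence is therefore locally uniform, and $J$ is continuous.

### C. The zeros of the action

Suppose $\Theta$ is tree-like, and take
$$Q_{ab}(t)=\operatorname{sgn}(\Theta_{ab})\min(t,|\Theta_{ab}|).$$
After a permutation of the copies, $\dot Q$ is block diagonal, and each nonzero block has the form $vv^{\mathsf T}$ with $v$ a vector of signs. So $Q$ is a curve. Moreover $W(Q)_{ab}=0$ wherever $\dot Q_{ab}\ne0$. The action is therefore zero.

Conversely, suppose $J(\Theta)=0$. Parametrize a minimizing sequence by the trace, and extract a uniform limit $Q$ whose derivatives converge weakly. For every continuous symmetric $K(t)$,
$$\int\langle K^2+W(Q)\circ K,\,dQ\rangle\ge0 .$$
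Replacing $K$ by $\pm\eta K$ and letting $\eta\to0$ gives $W(Q)\circ\dot Q=0$ almost everywhere.

Now
$$W(Q)_{ab}=(Q_{aa}-Q_{bb})^2+2(Q_{aa}Q_{bb}-Q_{ab}^2).$$
This vanishes exactly when $e_a-e_b$ or $e_a+e_b$ lies in $\ker Q$, where the $e_a$ are the coordinate vectors. The kernel decreases with $t$. Hence $W_{ab}$ vanishes on an interval $[0,t_{ab}]$, and
$$t_{ac}\ge\min(t_{ab},t_{bc}).$$
Up to $t_{ab}$ we have $|Q_{ab}|=Q_{aa}=Q_{bb}$, and afterwards $Q_{ab}$ is constant. Thus $|\Theta_{ab}|=Q_{aa}(t_{ab})=Q_{bb}(t_{ab})$, which gives the first tree inequality.

Finally, suppose $\Theta_{ab}\Theta_{bc}\Theta_{ca}\ne0$. At the earliest of the three times, the corresponding block of $Q$ has rank one and no zero entry, so $Q_{ab}Q_{bc}Q_{ca}>0$. No entry changes sign later, because each modulus is nondecreasing. This proves Theorem 2. ∎

## VI. The case of two temperatures

For $k=2$ we have exactly
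$$\Theta=D\begin{pmatrix}\tau_1&q\\ q&\tau_2\end{pmatrix}D,\qquad D=I+O(\varepsilon).$$
Write $J(\tau_1,\tau_2,q)$ for the value of $J$ at the middle matrix. That matrix is positive definite for $q<\sqrt{\tau_1\tau_2}$, but tree-like only for $q\le\tau_1$.

Theorems 1 and 2 therefore give the first and third lines of (1). They also give $\Delta F=o(\varepsilon^5)$ for $q\le\tau_1$. It remains to prove (2) and to treat the boundary.

### A. The fifth-order window

Write $q_1,q_2,p$ for the entries of a curve, and $W=q_1^2+q_2^2-2p^2$. For $\dot Q\succ0$, maximizing in (19) gives
$$\Lambda=\frac{W^2\,\dot p^2\,\dot q_1\dot q_2}{2(\dot q_1+\dot q_2)(\dot q_1\dot q_2-\dot p^2)}.\tag{24}$$
The straight line yields the upper bound in (2).

For the lower bound, put
$$w=q_1+q_2-2p,\qquad d=p-q_1,\qquad\alpha=(q-\tau_1)/7 .$$
The function $w$ is nondecreasing, and $d$ goes from $0$ to $7\alpha$. Positivity of $Q$ and $\dot Q$ gives $d^2\le q_1w$ and $\dot d^{\,2}\le\dot q_1\dot w$. Where $\dot d>0$ we have $\dot q_1<\dot p$, and so
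$$\dot d\le\min\big(\dot p,\sqrt{\dot p\,\dot w}\big).\tag{25}$$
Testing (19) with multiples of $(e_1-e_2)(e_1-e_2)^{\mathsf T}$ gives $W^2\dot p^2\le4\Lambda\dot w$ wherever $\Lambda$ is finite.

Suppose the action is at most $q^2\alpha^3$. Let $t_1$ be the last time at which $p=q/2$. After $t_1$ we have $W\ge2pw\ge qw$. Therefore, where $w>0$,
$$|\dot p|\le\frac{2\sqrt{\Lambda\dot w}}{q\,w}.$$
By the Cauchy-Schwarz inequality, for every $w_0>0$,
$$\int_{\{t\ge t_1,\ w\ge w_0\}}|\dot p|\,dt\le2\alpha^{3/2}w_0^{-1/2}.\tag{26}$$

Note that $d=0$ as long as $w=0$. We bound the growth of $d$ in three parts.

1. *Up to $t_1$.* The entry $p$ must still increase by $q/2$, so (26) gives $w(t_1)\le16\alpha^3/q^2$. Since $q_1\le q$ and $\alpha\le q/7$, we get $d(t_1)\le4\alpha/\sqrt7$.

2. *After $t_1$, where $w\ge\alpha$.* By (25) and (26), $d$ increases by at most $2\alpha$.

3. *After $t_1$, where $0<w<\alpha$.* Here $\dot d\le(2/q)^{1/2}\Lambda^{1/4}(\dot w\,w^{-2/3})^{3/4}$. By Hölder's inequality, $d$ increases by at most $\sqrt2\,3^{3/4}\alpha$.

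The total is less than $6.8\alpha$, a contradiction. This proves (2).

The exponent three in the lower bound is sharp. Put $\eta=q-\tau_1$ and assume $\eta$ is small. Keep $q_1=q_2=p$ up to the value $\tau_1-\eta$, then add $\eta\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$ linearly, and finally increase $q_2$ alone. Only the middle segment has positive action, and (24) gives
$$J\le\big(\tfrac{80}9+o(1)\big)\,q^2(q-\tau_1)^3\qquad(q\downarrow\tau_1).$$
So the cost does start cubically at $\tau_1$. Its amplitude, however, is of order $\tau_1^2$, whereas in the isothermal case it is of order one.

### B. The crossover at the geometric mean

Let $\kappa$ be the smaller eigenvalue of $\Theta$. Define $B$ and $\ell>0$ by
$$B=\frac{\theta_1\theta_2(\theta_1-\theta_2)^2}{3(\theta_1+\theta_2)},\qquad\ell(\ell+\kappa)=B .$$

**Theorem 3.** *Let $k=2$ and $\theta_1,\theta_2>0$, with $\theta_1/\theta_2$ in a compact subset of $(0,1)$. If $\varepsilon\to0$ and $q/\sqrt{\tau_1\tau_2}\to1$, then*
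$$\Delta F\sim\frac{\ell^3}6+\frac{B\ell}2 .\tag{27}$$

At $q=\sqrt{\tau_1\tau_2}$ we have $\kappa=0$ and $\ell=\sqrt B$. This gives the second line of (1).

*Proof.* Fix a small $\eta>0$, consider $|q/\sqrt{\tau_1\tau_2}-1|\le\eta$, and take $\varepsilon$ small in terms of $\eta$. Then $B$ is of order $\varepsilon^3$ and $\kappa=O(\eta\varepsilon)$. By (18), also $\rho=O(\eta\varepsilon)$.

Let $n$ and $m$ be unit eigenvectors of $\Theta$ for $\kappa$ and for the larger eigenvalue $\kappa'$. Applying (10) to $m$ gives
$$(\kappa'I+\Theta+2L_*)L_*m=O(\varepsilon^3).$$
The matrix in brackets is at least $(\operatorname{tr}\Theta)I$, so $L_*m=O(\varepsilon^2)$. Therefore
$$L_*=\tilde\ell\,nn^{\mathsf T}+O(\varepsilon^2),\qquad\tilde\ell=n^{\mathsf T}L_*n\ge0 .$$

To find $\tilde\ell$, integrate (14):
$$\int n^{\mathsf T}L\dot Qn\,dt=\tfrac13\,n^{\mathsf T}(Q_*\circ Q_*\circ Q_*)\,n+O(\eta\varepsilon^3)=B+O(\eta\varepsilon^3).$$
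The last equality uses $(Q_*)_{ab}=\sqrt{\theta_a\theta_b}+O(\eta\varepsilon)$ and
$$n=\pm\frac{(\sqrt{\theta_2},-\sqrt{\theta_1})}{\sqrt{\theta_1+\theta_2}}+O(\eta).$$

Since $0\preceq\dot Q\preceq I$, we have $|\dot Qn|^2\le n^{\mathsf T}\dot Qn$. Hence
$$\int|\dot Qn|\,dt\le\sqrt{t_*\,n^{\mathsf T}Q_*n}=O(\sqrt\eta\,\varepsilon).$$
By Lemma 4 we may thus replace $L$ by $L_*$ in the integral above, with error $O(\sqrt\eta\,\varepsilon^3)$. Moreover,
$$n^{\mathsf T}L_*Q_*n=\tilde\ell(\tilde\ell+\kappa)+O(\varepsilon^4).$$
It follows that $\tilde\ell(\tilde\ell+\kappa)=B(1+O(\sqrt\eta))$. As $\partial\ln\ell/\partial\ln B=B/(B+\ell^2)$ lies in $(0,1)$, we conclude that
$$\tilde\ell=\ell\,(1+O(\sqrt\eta)).$$

Next, $\ell+\kappa\le|\kappa|+\sqrt B=O(\eta\varepsilon)$, and so $\varepsilon^2=O(\eta\ell)$. Equation (15) becomes
$$\Gamma=-\tfrac12\ell^2\big(nn^{\mathsf T}+O(\sqrt\eta)\big).$$
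Vary $q$ at fixed temperatures. Then $d\kappa=2n_1n_2\,d\Theta_{12}$, with $n_1n_2$ bounded away from zero. Thus
$$\frac{d\,\Delta F}{d\kappa}=-\tfrac12\ell^2\,(1+O(\sqrt\eta)),\qquad\text{while}\qquad\frac d{d\kappa}\Big(\frac{\ell^3}6+\frac{B\ell}2\Big)=-\tfrac12\ell^2 .$$

Integrate from $q=(1-\eta)\sqrt{\tau_1\tau_2}$. There both sides of (27) are at most $C_\eta\varepsilon^5$, by (21) and $\ell\le B/\kappa$. When $q/\sqrt{\tau_1\tau_2}\to1$ we have $\ell/\varepsilon^2\to\infty$, so these initial values are negligible compared with $B\ell$. The ratio of the two sides of (27) is therefore $1+O(\sqrt\eta)+o(1)$. Let $\eta\to0$. ∎

## VII. Conclusions

Near the critical temperature, a system of constrained copies has two distinct thresholds. The cost becomes of fifth order when $\Theta$ ceases to be tree-like, and of third order when $\Theta$ acquires a negative eigenvalue. For two copies at the same temperature the thresholds coincide. At different temperatures they are $\tau_1$ and $\sqrt{\tau_1\tau_2}$, which is why the isothermal analogy in [5] does not give the correct order above $q_{\max}$. At the second threshold the exponent is $9/2$, so no expansion in integer powers of the reduced temperatures exists there.

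Theorem 2 also gives a precise content to the picture of a single Parisi tree that grows on cooling [4,5]. For any fixed number of copies with positive definite $\Theta$, the arrangements allowed by that picture are exactly those with no cost through fifth order. Any ninth-order effect is confined, at leading order in the overlaps, to these arrangements.

Our results are asymptotic at the critical point, with $N\to\infty$ taken first. We have not found a closed form for $J$ inside the window, and we do not know whether the two thresholds remain sharply distinct at lower temperatures.
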